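\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\xd}{x^\dagger}
\newcommand{\Rd}{R^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xads}{x_{\alpha_*}^\delta}
\newcommand{\as}{\alpha_*}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\pb}{\psi_{II}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scp}[1]{\left\langle #1\right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The convex simplified L-curve methods:\\
comparison, and convergence for norm penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kindermann and Raik suggested two extensions of their simplified L-curve method to convex
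Tikhonov regularization. One measures the growth of the penalty in a Bregman step, the other
its growth when the parameter is multiplied by $q<1$. We show that, for every convex penalty,
the first functional is bounded by a multiple of the second from above if $q<\frac12$ and from
below if $q>\frac12$. At $q=\frac12$, neither bound holds in general. For an injective
weak*-to-weak continuous operator and a dual norm as penalty, we then identify a condition on
the noise alone that generalizes the Muckenhoupt condition. If it holds uniformly, the methods
converge weak* for every nonzero solution. If it fails, their ratio versions have no
minimizer. Asymptotically, the Bregman version overestimates the norm of the solution by at
most a factor~$3$, and this factor is optimal. We apply the results to $\ell^1$ regularization
and to total variation regularization with white noise.
\end{abstract}

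\section{Introduction}
The L-curve criterion \cite{Ha92} chooses the regularization parameter for an ill-posed
problem from a plot of the penalty against the residual. Kindermann and Raik \cite{KR}
extracted from the curvature of this plot a simpler rule, the \emph{simple-L method}, which
looks for the parameter at which the penalty changes most slowly.

Consider a linear equation $Ax=y$ with solution $\xd$ and noisy data $y_\delta$, and let $\xad$
minimize
\begin{equation}\label{eq:tik}
\tfrac12\|Ax-y_\delta\|^2+\alpha R(x).
\end{equation}
The simple-L method is \emph{heuristic}: it does not use the noise level. By Bakushinskii's
veto \cite{Ba84}, such a rule can converge only if the noise is restricted. For quadratic $R$,
the appropriate restrictions are the Muckenhoupt-type conditions of \cite{KiNe,Ki11}, and
convergence of the simple-L method is proven in \cite{KR} under the one called $\MC_2$.

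For convex $R$, the derivative of $R(\xad)$ with respect to $\alpha$ need not exist. Two
substitutes are suggested in \cite{KR}, a finite difference and the increment of $R$ in one
step of Bregman iteration \cite{Os05}. They are tested numerically, but no relation between
them is established, and the convergence theory covers neither.

Other heuristic rules have been analyzed in the convex case. Jin and Lorenz \cite{JL} treat the
heuristic discrepancy rule when a fixed portion of the noise cannot be fitted by the operator
(see also \cite{Ji16}), as well as a discrete quasi-optimality rule. In \cite{KRconv}, three
rules are shown to converge under a source condition and so-called auto-regularization
conditions. The latter are sufficient conditions that involve the exact data along with the
noise, and they are made explicit for diagonal operators on sequence spaces.

In this article we ask whether the two substitutes measure the same thing, and which property
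of the noise they rely on. Theorem~\ref{th:comp} answers the first question for all convex
penalties: up to constants, a Bregman step acts on $R$ like halving $\alpha$, provided that the
factor $\frac12$ is given an arbitrarily small margin. The margin cannot be dropped.

We answer the second question when $R$ is a dual norm and $A$ is injective and weak*-to-weak
continuous. The property is that the norm of the reconstruction from \emph{pure noise} doubles
whenever $\alpha$ is divided by a fixed factor. It implies weak* convergence for every
$\xd\ne0$, and it is necessary for the ratio version of the method to be defined
(Theorem~\ref{th:conv}). For a Hilbert norm and compact $A$ it is equivalent to $\MC_2$, and
white noise satisfies it almost surely under a polynomial entropy condition. With additional
conditions on $\xd$ we obtain rates and convergence in norm (Theorems~\ref{th:rate}
and~\ref{th:norm}). The operator need not be diagonal.

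\subsection{Convex Tikhonov regularization and the simple-L functionals}
All spaces are real. Let $X$ be the dual of a separable Banach space $Z$, let $Y$ be a Hilbert
space, and let $A:X\to Y$ be bounded, injective, and weak*-to-weak continuous. Then $A^*$ maps
$Y$ onto a dense subspace of $Z$. For a proper convex functional $R$ and $f\in Z$, we denote by
$x_\alpha(f)$ the minimizer of
\begin{equation}\label{eq:tikf}
\tfrac12\|Ax\|^2-\scp{f,x}+\alpha R(x).
\end{equation}
It is unique by strict convexity. In this section we assume that it exists. The data are
\[ f=A^*A\xd+e,\qquad e\in Z,\qquad \delta:=\|e\|,\qquad \xad:=x_\alpha(f). \]
For $e=A^*(y_\delta-y)$ this is \eqref{eq:tik}. The form \eqref{eq:tikf} also admits noise that
does not belong to $Y$.

The second Bregman iterate is $x_\alpha^{II}:=x_\alpha(2f-A^*A\xad)$. With
$\eta(\alpha):=R(\xad)$, the two functionals of \cite{KR} are
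\[ \pb(\alpha):=R(x_\alpha^{II})-\eta(\alpha),\qquad
   \psi_q(\alpha):=\eta(q\alpha)-\eta(\alpha),\quad 0<q<1. \]
The following monotonicity estimate is standard.

\begin{lemma}\label{lem:mono}
If $x=x_\alpha(g)$ and $x'=x_\beta(g')$, then
\[ \|A(x-x')\|^2\le\scp{g-g',x-x'}+(\beta-\alpha)\bigl(R(x)-R(x')\bigr). \]
In particular, $\eta$ is nonincreasing, and $\psi_q$ is nonnegative and nonincreasing in $q$.
\end{lemma}
\begin{proof}
The optimality condition $g-A^*Ax\in\alpha\partial R(x)$ gives
$\scp{g-A^*Ax,x'-x}\le\alpha(R(x')-R(x))$. Add the corresponding inequality for $x'$.
\end{proof}

\subsection{The Bregman step as a finite difference}
\begin{theorem}\label{th:comp}
For every convex $R$, all data, and all $\alpha>0$ for which the minimizers involved exist,
\begin{align}
\pb(\alpha)&\le\Bigl(1+\frac14\,\frac{1-q}{1-2q}\Bigr)\psi_q(\alpha)
 &&\text{if } 0<q<\tfrac12,\label{eq:compup}\\
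\psi_q(\alpha)&\le\Bigl(1+(3-2\sqrt2)\,\frac{1-q}{2q-1}\Bigr)\pb(\alpha)
 &&\text{if } \tfrac12<q<1.\label{eq:complow}
\end{align}
The first constant is optimal for $\frac13<q<\frac12$ and the second for all $\frac12<q<1$.
With a constant depending only on $q$, there is no estimate of the form \eqref{eq:compup} for
$q\ge\frac12$ and none of the form \eqref{eq:complow} for $q\le\frac12$. These optimality
statements already hold for the $\ell^1$-norm on $\R^3$.
\end{theorem}

\begin{proof}
Let $v=A(x_\alpha^{II}-\xad)$ and $w=A(x_{q\alpha}^\delta-\xad)$. The optimality conditions
provide subgradients $\xi,\xi^{II},\xi_q$ of $R$ at $\xad,x_\alpha^{II},x_{q\alpha}^\delta$ with
\begin{equation}\label{eq:subgr}
\alpha\xi=f-A^*A\xad,\qquad \alpha\xi^{II}=2\alpha\xi-A^*v,\qquad q\alpha\xi_q=\alpha\xi-A^*w.
\end{equation}
Put $B=\alpha\pb(\alpha)$, $D=\alpha\psi_q(\alpha)$,
$a=\alpha\langle\xi,x_\alpha^{II}-\xad\rangle$, and
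$b=\alpha\langle\xi,x_{q\alpha}^\delta-\xad\rangle$. The six subgradient inequalities between
the three points read
\begin{equation}\label{eq:six}
\begin{gathered}
\tfrac12(B+\|v\|^2)\le a\le B,\qquad qD+\|w\|^2\le b\le D,\\
\tfrac12\bigl(B-D+\scp{v,v-w}\bigr)\le a-b\le q(B-D)+\scp{w,v-w}.
\end{gathered}
\end{equation}
The first line gives
\begin{equation}\label{eq:vw}
\|v\|^2\le\alpha\pb(\alpha),\qquad \|w\|^2\le(1-q)\alpha\psi_q(\alpha).
\end{equation}
Let $E=(1-2q)(B-D)$. We compare the lower bound for $a-b$ first with its upper bound in the
second line, and then with $a-b\le B-qD-\|w\|^2$. This yields
\begin{align}
E&\le-\|v\|^2+3\scp{v,w}-2\|w\|^2,\label{eq:E1}\\
E&\le2(1-q)B-\|v\|^2+\scp{v,w}-2\|w\|^2.\label{eq:E2}
\end{align}
The right-hand side of \eqref{eq:E1} equals $\frac14\|w\|^2-\|v-\frac32w\|^2$. Thus
$E\le\frac14(1-q)D$, which is \eqref{eq:compup}. Adding \eqref{eq:E1} and \eqref{eq:E2} with
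the weights $\sqrt2-\frac12$ and $\frac32-\sqrt2$ gives
\[ E\le(3-2\sqrt2)(1-q)B-\|v-\sqrt2\,w\|^2, \]
and \eqref{eq:complow} follows.

For optimality, we first show that there are no constraints besides \eqref{eq:six}. Suppose
that real numbers $B,D,a,b$ and $v_0,w_0\neq0$ (in place of $v,w$) satisfy all six inequalities
strictly. After a small change of $a$, we have $v_0b\ne w_0a$. For $M,T>0$ define
\[ z_1=(0,0,T),\quad r=\bigl(0,T,\tfrac MT\bigr),\quad
   v=\bigl(v_0,\tfrac aT,\tfrac{c_2}T\bigr),\quad w=\bigl(w_0,\tfrac bT,\tfrac{c_3}T\bigr), \]
and let $z_2=z_1+v$, $z_3=z_1+w$, $g_1=r$, $g_2=2r-v$, $g_3=(r-w)/q$, and $R_i=\scp{g_i,z_i}$.
Then $R_1=M$ and, as $T\to\infty$,
\[ R_2\to2M-c_2+2a-v_0^2,\qquad R_3\to(M-c_3+b-w_0^2)/q. \]
Choose $c_2,c_3$ so that these limits are $M+B$ and $M+D$. For $i\ne j$, the numbers
\[ R_j-\scp{g_i,z_j}=R_j-R_i-\scp{g_i,z_j-z_i} \]
then have limits that are independent of $M$ and positive by the strict form of \eqref{eq:six}.
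Taking first $M$ and then $T$ large, we get $0<\scp{g_i,z_j}<R_j$ for $i\ne j$.

Let $A$ be the invertible matrix with columns $z_j/R_j$, and let $y_\delta=z_1+r$ and
$\alpha=1$. The vector $A^*g_i$ is a subgradient of the $\ell^1$-norm at $R_i$ times the $i$th
unit vector, and these subgradients satisfy \eqref{eq:subgr}. Hence the three points are
$\xad$, $x_\alpha^{II}$, and $x_{q\alpha}^\delta$, and $(\pb(1),\psi_q(1))\to(B,D)$ as
$T\to\infty$.

It remains to choose the numbers. The strict inequalities require $a\in I_1$, $b\in I_2$, and
$a-b\in I_3$ for three open intervals.

For $\frac13<q<\frac12$, take $(v_0,w_0)=(3,2)$, and let $D\downarrow4/(1-q)$ and
$B-D\uparrow1/(1-2q)$. The intervals $I_2$ and $I_3$ are nonempty and shrink to points with sum
$\frac12(B+D+3)$. This sum lies in $I_1=(\frac12(B+9),B)$, because $D>6$ and $B-D>3$ in the
limit. So $a$ and $b$ exist, and $B/D$ tends to the constant in \eqref{eq:compup}.

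For $q>\frac12$, take $B=1$, $w_0^2=(1-q)/\sqrt2$, and $v_0=\sqrt2\,w_0$, and let $D$ increase
to the constant in \eqref{eq:complow}. The lengths of $I_1$ and $I_2$ stay bounded away from
zero. Both \eqref{eq:E1} and \eqref{eq:E2} are strict and become equalities in the limit. The
former says that $I_3$ is nonempty. The latter says that $\inf I_3$ lies slightly below
$\sup(I_1-I_2)$. Hence $I_3$ meets $I_1-I_2$, and $a$ and $b$ exist.

Both constants blow up as $q\to\frac12$. Since $\psi_q$ is monotone in $q$, the estimates cannot
hold for the remaining values of $q$.
\end{proof}

\begin{remark}
The inequality $\pb\ge0$ is known \cite{KRconv}. The technique of listing all subgradient
inequalities between finitely many points and then interpolating an extremal configuration
comes from the worst-case analysis of first-order methods \cite{THG}.
\end{remark}

Theorem~\ref{th:comp} lets us treat the two functionals together. \emph{From now on, $\psi$
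denotes either $\psi_q$ or $\pb$, and in the latter case we set $q:=\frac12$.} In both cases,
\begin{equation}\label{eq:sand}
c\,\psi_{q_+}\le\psi\le C\,\psi_{q_-}\qquad\text{whenever } 0<q_-<q<q_+<1,
\end{equation}
with positive constants that depend only on $q_\pm$.

\section{Convergence theory for norm penalties}
In the rest of the article, $R$ is the norm of $X=Z^*$, $\xd\ne0$, and $\Rd:=R(\xd)$. We write
$u_\alpha:=\xad-\xd$ for the total error.

\begin{lemma}\label{lem:cont}
The minimizer $x_\alpha(f)$ exists, and it vanishes if and only if $\alpha\ge\|f\|$. Both
$Ax_\alpha(f)$ and $R(x_\alpha(f))$ depend continuously on $(\alpha,f)\in(0,\infty)\times Z$. In
particular, $\eta$ and $\psi$ are continuous.
\end{lemma}
\begin{proof}
Choose $w\in Y$ with $\|f-A^*w\|<\alpha/2$. Then \eqref{eq:tikf} is at least
$\frac\alpha2R(x)-\frac12\|w\|^2$. By weak* compactness a minimizer exists, and it is locally
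bounded in $(\alpha,f)$. It vanishes exactly when $f\in\alpha\partial R(0)$.
Lemma~\ref{lem:mono} gives the continuity of $Ax_\alpha(f)$, and the density of $A^*Y$ then gives
the weak* continuity of $x_\alpha(f)$. Finally, $\alpha R(x)=\scp{f,x}-\|Ax\|^2$ at the minimizer.
\end{proof}

\begin{definition}
Fix $0<\am<\|A^*A\xd\|$. The \emph{simple-L method} selects a minimizer $\as$ of $\psi$ on
$(0,\am]$. The \emph{simple-L ratio method} selects a minimizer $\as$ of $\psi/\eta$ on the whole
interval $(0,\|f\|)$ on which $\eta>0$.
\end{definition}

Some bound $\am$ is needed for the first method because $\psi$ vanishes for large $\alpha$.
Below, positive constants $c,C$ may depend on $A,R,\xd,q,\am$ and on the constants in the
hypotheses, but not on $\alpha$ or $e$.

\subsection{\boldmath Upper bounds for $\psi$}
Let $x_\alpha^0:=x_\alpha(A^*A\xd)$. As in \cite{HKM}, we measure the approximation error by
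\[ d(\alpha):=\Rd-R(x_\alpha^0). \]
Testing the optimality condition with $\xd$ gives
\begin{equation}\label{eq:basic}
\|Au_\alpha\|^2\le\scp{e,u_\alpha}+\alpha\bigl(\Rd-\eta(\alpha)\bigr).
\end{equation}

\begin{lemma}\label{lem:d}
The function $d$ is nondecreasing, $0\le d\le\Rd$, and $d(\alpha)\to0$ as $\alpha\to0$. For all
$x\in X$ and $0<t\le1$,
\begin{gather}
\|A(x_\alpha^0-\xd)\|^2\le\alpha d(\alpha),\qquad d(t\alpha)\ge\tfrac t2\,d(\alpha),\label{eq:d1}\\
\Rd-R(x)\le d(\alpha)+\tfrac1{2\alpha}\|A(x-\xd)\|^2.\label{eq:d2}
\end{gather}
Under the source condition $A^*w\in\partial R(\xd)$, we have $d(\alpha)\le\|w\|^2\alpha$.
\end{lemma}
\begin{proof}
The first estimate is \eqref{eq:basic} with $e=0$. It shows that $d\ge0$ and that
$x_\alpha^0\to\xd$ weak*, so $d(\alpha)\to0$ by lower semicontinuity. Inequality \eqref{eq:d2}
follows from the minimality of $x_\alpha^0$. Applying it at $t\alpha$ to
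$x=\xd+t(x_\alpha^0-\xd)$ gives $td(\alpha)\le d(t\alpha)+\frac t2d(\alpha)$. Under the source
condition, $d(\alpha)\le\|w\|\,\|A(x_\alpha^0-\xd)\|\le\|w\|\sqrt{\alpha d(\alpha)}$.
\end{proof}

The noise enters through the \emph{effective noise level} $\eps$, defined by
\[ \eps^2:=\sup\bigl\{2\scp{e,u}-\|Au\|^2 : R(u)\le\Rd\bigr\}. \]
Quantities of this kind are familiar from constrained least squares \cite{Ch14}. We always have
$\eps^2\le2\Rd\delta$, and $\eps\le\|y_\delta-y\|$ if $e=A^*(y_\delta-y)$. Applying the
definition to $\pm u/M$ gives
\begin{equation}\label{eq:eps}
|\scp{e,u}|\le\tfrac M2\eps^2+\tfrac1{2M}\|Au\|^2\qquad\text{if } R(u)\le M\Rd.
\end{equation}

\begin{lemma}\label{lem:up}
We have
\begin{align}
\|Au_\alpha\|^2&\le4\alpha d(\alpha)+\bigl(6+2\eta(\alpha)/\Rd\bigr)\eps^2
 &&\text{for } \alpha>0,\label{eq:up1}\\
|\eta(\alpha)-\Rd|&\le3d(\alpha)+4\eps^2/\alpha&&\text{for }\alpha\ge\eps^2/\Rd,\label{eq:up2}\\
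\psi(\alpha)&\le C\bigl(d(\alpha)+\eps^2/\alpha\bigr)&&\text{for }\alpha\ge2\eps^2/(q\Rd).
\label{eq:up3}
\end{align}
\end{lemma}
\begin{proof}
Write $\eta=\eta(\alpha)$. By \eqref{eq:basic} and \eqref{eq:eps} with $M=3+\eta/\Rd$,
\[ \tfrac34\|Au_\alpha\|^2+\alpha(\eta-\Rd)\le2\eps^2+\frac{\eps^2}{2\Rd}(\eta-\Rd). \]
Together with \eqref{eq:d2}, this gives \eqref{eq:up1}. If $\eta\ge\Rd$ and
$\alpha\ge\eps^2/\Rd$, it gives $\eta-\Rd\le4\eps^2/\alpha$. If $\eta<\Rd$, we insert the
resulting bound for $\|Au_\alpha\|^2$ into \eqref{eq:d2} and get
$\Rd-\eta\le d(\alpha)+\frac23(\Rd-\eta)+\frac43\eps^2/\alpha$. This proves \eqref{eq:up2}.
Then \eqref{eq:up3} follows from \eqref{eq:sand} with $q_-=q/2$.
\end{proof}

\subsection{\boldmath Lower bounds for $\psi$}
We have to exclude that $\eta$ is nearly constant on some short interval on which the noise
dominates. The next proposition shows that, for a norm, sufficient growth of $\eta$ over a long
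interval forces growth at its left endpoint. The threshold is
\[ K:=\frac{1+q}{1-q},\qquad\text{so that } K=3 \text{ for } \psi=\pb. \]

\begin{proposition}\label{prop:key}
For all data and $0<\alpha<\beta$,
\begin{equation}\label{eq:key}
\eta(\alpha)-\eta(\beta)-qR(\xad-x_\beta^\delta)\le
\Bigl(\frac{\beta-\alpha}{\alpha}\,\psi(\alpha)\bigl(\eta(\alpha)-\eta(\beta)\bigr)\Bigr)^{1/2}.
\end{equation}
If $\alpha<\|f\|$, it follows that
\begin{equation}\label{eq:ratio}
\frac{\psi(\alpha)}{\eta(\alpha)}\ge\frac{(1-q)^2\alpha}{\beta-\alpha}
\Bigl(1-K\frac{\eta(\beta)}{\eta(\alpha)}\Bigr)_+^2,
\qquad
\frac{\psi(\alpha)}{\eta(\alpha)}\ge\frac{(1-q)^2\alpha}{\|f\|-\alpha}.
\end{equation}
\end{proposition}
\begin{proof}
Take $(h,\xi')=(v/2,\xi^{II})$ if $\psi=\pb$, and $(h,\xi')=(w,\xi_q)$ if $\psi=\psi_q$. By
\eqref{eq:subgr} and \eqref{eq:vw},
\[ \alpha(\xi-q\xi')=A^*h,\qquad\|h\|^2\le\alpha\psi(\alpha). \]
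Apply this identity to $z=\xad-x_\beta^\delta$. We have $\scp{\xi,z}\ge\eta(\alpha)-\eta(\beta)$,
and $\scp{\xi',z}\le R(z)$ since $\xi'$ is a subgradient of a norm. Moreover,
$\|Az\|^2\le(\beta-\alpha)(\eta(\alpha)-\eta(\beta))$ by Lemma~\ref{lem:mono}. The
Cauchy--Schwarz inequality gives \eqref{eq:key}. By the triangle inequality, the left-hand side
of \eqref{eq:key} is at least $(1-q)(\eta(\alpha)-K\eta(\beta))$. This yields the first bound in
\eqref{eq:ratio}. The second is the case $\beta=\|f\|$.
\end{proof}

The required growth is supplied by the following noise condition.

\begin{definition}
Let $L>1$. An element $g\in Z\setminus\{0\}$ satisfies $\MC(L)$ if
\[ R\bigl(x_{L\alpha}(g)\bigr)\le\tfrac12R\bigl(x_\alpha(g)\bigr)\qquad\text{for all }\alpha>0. \]
It satisfies $\MC$ if it satisfies $\MC(L)$ for some $L$.
\end{definition}

Since $x_{t\alpha}(tg)=tx_\alpha(g)$ for $t>0$, the condition $\MC(L)$ does not depend on the
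size of $g$. For $\MC$ it suffices to check small $\alpha$: all $\alpha\ge\alpha_1$ are covered
once $L\ge\|g\|/\alpha_1$. We write
\[ \nu(\alpha):=R(x_\alpha(e)) \]
for the norm of the reconstruction from pure noise. If $e$ satisfies $\MC$, then
$\nu(\alpha)\to\infty$ as $\alpha\to0$. Like $\MC_2$, the condition therefore concerns
infinite-dimensional problems.

Although $\xad$ does not split into a signal part and a noise part, the growth of $\nu$ carries
over to $\eta$.

\begin{lemma}\label{lem:transfer}
Let $e$ satisfy $\MC(L)$. Then $\eta(\alpha)\to\infty$ as $\alpha\to0$, and for each $\tau>0$
there is $\Lambda=\Lambda(L,\tau)>1$ such that
\begin{equation}\label{eq:transfer}
\eta(\Lambda\alpha)\le\tau\eta(\alpha)+(1+\tau)\Rd\qquad\text{for all }\alpha>0.
\end{equation}
Moreover, for arbitrary $e\in Z$, the data $f$ satisfy $\MC$ if and only if $e$ does.
\end{lemma}
\begin{proof}
Let $F(u)=\frac12\|Au\|^2-\scp{e,u}$ and $\beta,\gamma>0$. Then $u_\beta$ minimizes
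$F(u)+\beta R(\xd+u)$, and $x_\gamma(e)$ minimizes $F(u)+\gamma R(u)$. Using each as a
competitor for the other and adding, we obtain
\begin{equation}\label{eq:cross}
\beta\bigl(\eta(\beta)-\Rd\bigr)-\gamma R(u_\beta)\le(\beta-\gamma)\nu(\gamma).
\end{equation}
As $R(u_\beta)\le\eta(\beta)+\Rd$, this gives
$(\beta-\gamma)(\eta(\beta)-\nu(\gamma))\le(\beta+\gamma)\Rd$.
The choice $(\beta,\gamma)=(\alpha,2\alpha)$ shows that $\nu(2\alpha)\le\eta(\alpha)+3\Rd$, so
$\eta(\alpha)\to\infty$. The choice $\gamma=2L^k\alpha$, $\beta=M\gamma$ with $M>1$ shows that
\[ \eta(2ML^k\alpha)\le2^{-k}\bigl(\eta(\alpha)+3\Rd\bigr)+\frac{M+1}{M-1}\Rd. \]
For large $k$ and $M$ this is \eqref{eq:transfer}. With $\tau=\frac14$ we get
$\eta(\Lambda\alpha)\le\frac12\eta(\alpha)$ for small $\alpha$, so $f$ satisfies $\MC$. The
converse follows by symmetry, since $e=A^*A(-\xd)+f$.
\end{proof}

\begin{proposition}\label{prop:low}
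Let $e$ satisfy $\MC(L)$, and let $K'>K$. There is $c=c(q,L,K')>0$ such that
$\psi(\alpha)\ge c\,\eta(\alpha)$ whenever $\eta(\alpha)\ge K'\Rd$.
\end{proposition}
\begin{proof}
Choose $\tau>0$ with $K(\tau+(1+\tau)/K')<1$, and insert \eqref{eq:transfer} into the first bound
in \eqref{eq:ratio} with $\beta=\Lambda\alpha$.
\end{proof}

\subsection{Convergence and convergence rates}
Combining the upper and lower bounds gives the main theorem.

\begin{theorem}\label{th:conv}
Let $R$ be the norm of $X=Z^*$, let $A$ be injective and weak*-to-weak continuous, and let
$\xd\ne0$.
\begin{enumerate}
\item[(a)] If $e$ satisfies $\MC(L)$, then $\as$ exists for both methods. As $\delta\to0$ with $L$
fixed, we have $\as\to0$,
\[ \xads\to\xd\ \text{weak*},\qquad A\xads\to A\xd,\qquad \limsup R(\xads)\le K\,R(\xd). \]
\item[(b)] If $e$ does not satisfy $\MC$, then the ratio functional $\psi/\eta$ has no minimizer.
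This holds for every $\xd$ and every positive multiple of $e$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:transfer} and Proposition~\ref{prop:low}, $\psi(\alpha)\to\infty$ as
$\alpha\to0$, so $\psi$ attains its minimum
\[ m:=\min_{0<\alpha\le\am}\psi(\alpha). \]
Taking $\alpha=\eps$ in \eqref{eq:up3} shows that $m\to0$ as $\delta\to0$. For small $\delta$,
Lemma~\ref{lem:cont} gives $\am<\|f\|$ and $\eta\ge\eta(\am)\ge c_0>0$ on $(0,\am]$. Thus
$\inf\psi/\eta\le m/c_0$.

Near $\alpha=\|f\|$, the ratio tends to infinity by \eqref{eq:ratio}. Near $\alpha=0$, it is at
least $c(q,L,2K)$ by Proposition~\ref{prop:low}. It therefore attains its infimum as soon as
$m/c_0<c(q,L,2K)$. \emph{For the ratio method, the existence assertion in (a) is thus proven, and
is to be read, only for sufficiently small $\delta$}, with a threshold that depends on $e$ only
through $L$.

For both methods we now have $\psi(\as)/\eta(\as)\le m/c_0\to0$. Proposition~\ref{prop:low} yields
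$\limsup\eta(\as)\le K\Rd$. With the second bound in \eqref{eq:ratio} and with \eqref{eq:up1}, we
conclude that for small $\delta$,
\begin{equation}\label{eq:star}
\as+\psi(\as)\le Cm,\qquad \|Au_{\as}\|\le Cs_*,\qquad s_*:=\eps+\sqrt{\as d(\as)}.
\end{equation}
Hence $\as\to0$ and $Au_{\as}\to0$. Since $u_{\as}$ is bounded and $A^*Y$ is dense in $Z$, it
tends to zero weak*.

(b) Suppose that the minimum is attained. It is positive by \eqref{eq:ratio}. Then
\eqref{eq:sand} gives $\eta(q\alpha/2)\ge(1+c_1)\eta(\alpha)$ for some $c_1>0$ and all
$\alpha<\|f\|$, and trivially for larger $\alpha$. By iteration, $f$ satisfies $\MC$, and by
Lemma~\ref{lem:transfer} so does $e$.
\end{proof}

\begin{remark}
For a fixed direction of the noise, the ratio method thus obeys an alternative. If it is defined
for a single solution and a single noise level, then for every $\xd\neq0$ it is defined at all
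small noise levels and converges. Otherwise it is never defined. We make no necessity claim for
the plain simple-L method. The factor $K$ is optimal by Proposition~\ref{prop:sharp} below.
\end{remark}

For rates, we use either a H\"older bound on $d$ or the following counterpart of the regularity
conditions in \cite{KiNe,KR}: there are $q_0\in(q,1)$ and $\theta<1$ such that
\begin{equation}\label{eq:reg}
d(q_0\alpha)\le\theta\,d(\alpha)\qquad\text{for all small }\alpha.
\end{equation}

\begin{theorem}\label{th:rate}
In the setting of Theorem~\ref{th:conv}, let $e$ satisfy $\MC(L)$ and let $\delta$ be sufficiently
small. For both methods, $\|A(\xads-\xd)\|\le Cs_*$, where
\begin{enumerate}
\item[(a)] $s_*\le C\eps^\kappa$ if $d(\alpha)\le C\alpha^\kappa$ with $0<\kappa\le1$; the source
condition gives $\kappa=1$;
\item[(b)] $s_*\le C\eps$ if \eqref{eq:reg} holds.
\end{enumerate}
\end{theorem}
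\begin{proof}
(a) Taking $\alpha=\eps^{2/(1+\kappa)}$ in \eqref{eq:up3} gives
$\as\le Cm\le C\eps^{2\kappa/(1+\kappa)}$. Hence $\as d(\as)\le C\eps^{2\kappa}$.

(b) Write $\alpha=\as$ and $M^2=\alpha d(\alpha)/\eps^2$. Suppose that $M\to\infty$ along a
sequence with $\delta\to0$, and fix $t,t'\in(0,1]$. As $\alpha\ge M^2\eps^2/\Rd$,
Lemma~\ref{lem:up} eventually applies at $t\alpha$. Together with \eqref{eq:d1}, it shows that
$u=x_{t\alpha}^\delta-x_{t'\alpha}^0$ satisfies $R(u)\le9\Rd$ and $\|Au\|^2\le C\alpha d(\alpha)$.
By \eqref{eq:eps}, $|\scp{e,u}|\le C\alpha d(\alpha)/M$. Lemma~\ref{lem:mono} now gives
\[ (t'-t)\bigl(\eta(t\alpha)-\Rd+d(t'\alpha)\bigr)\ge-Cd(\alpha)/M. \]
Choose $t_0<1$ and $q_+$ with $q<q_+<q_0t_0$, and use this for $(t,t')=(q_+,q_0t_0)$ and
$(t,t')=(1,t_0)$. By \eqref{eq:reg} and \eqref{eq:d1},
\[ \psi_{q_+}(\alpha)\ge d(t_0\alpha)-d(q_0t_0\alpha)-\frac CMd(\alpha)
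   \ge\Bigl(\frac{(1-\theta)t_0}2-\frac CM\Bigr)d(\alpha). \]
Thus eventually $\psi(\alpha)\ge c\,d(\alpha)$ by \eqref{eq:sand}. On the other hand, for each
fixed $k$, \eqref{eq:star} and \eqref{eq:up3} eventually give
\[ \psi(\alpha)\le C\psi(q_0^k\alpha)\le C\bigl(\theta^k+q_0^{-k}M^{-2}\bigr)d(\alpha), \]
with $C$ independent of $k$. For large $k$ this is a contradiction.
\end{proof}

\begin{remark}
For noise in $Y$, the source condition or \eqref{eq:reg} thus gives $R(\xads)\le C$ and
$\|A(\xads-\xd)\|\le C\|y_\delta-y\|$. These are the two bounds that the discrepancy principle
obtains from a known noise level. Any conditional stability estimate on balls of $X$ turns them
into a convergence rate.
\end{remark}

\subsection{Convergence in norm}
Convergence in the norm of $X$ follows under a variational source condition
\begin{equation}\label{eq:vsc}
\omega R(x-\xd)\le R(x)-\Rd+\varphi\bigl(\|A(x-\xd)\|\bigr)\qquad\text{for all }x\in X,
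\end{equation}
where $\varphi$ is continuous, concave, and nondecreasing with $\varphi(0)=0$.

\begin{theorem}\label{th:norm}
Under the assumptions of Theorem~\ref{th:conv}, let $e$ satisfy $\MC(L)$, and let \eqref{eq:vsc}
hold with $q<\omega\le1$. For both methods and sufficiently small $\delta$,
\[ R(\xads-\xd)\le C\varphi(s_*). \]
The right-hand side tends to zero as $\delta\to0$, and $s_*$ may be estimated by
Theorem~\ref{th:rate}. If $\varphi$ is linear, then $R(\xads-\xd)\le C\delta$.
\end{theorem}
\begin{proof}
Write $\varphi_\alpha=\varphi(\|Au_\alpha\|)$. Inserting \eqref{eq:vsc} into \eqref{eq:cross} gives
\[ (\omega\beta-\gamma)R(u_\beta)\le(\beta-\gamma)\nu(\gamma)+\beta\varphi_\beta. \]
The choices $(\beta,\gamma)=(\alpha,2\alpha)$ and $\gamma=\omega\beta/2$ yield
\[ \nu(2\alpha)\le2R(u_\alpha)+\varphi_\alpha,\qquad
   R(u_\beta)\le\tfrac2\omega\bigl(\nu(\omega\beta/2)+\varphi_\beta\bigr). \]
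Let $\beta=4L^k\alpha/\omega$ and $U=R(u_\alpha)+R(u_\beta)$. By $\MC(L)$,
\[ R(u_\beta)\le\tfrac{2^{2-k}}\omega U+\tfrac2\omega(\varphi_\alpha+\varphi_\beta). \]
By \eqref{eq:vsc} and the triangle inequality, the left-hand side of \eqref{eq:key} is at least
$(\omega-q)U-2R(u_\beta)-\varphi_\alpha$. Its right-hand side is at most
$(\psi(\alpha)U\beta/\alpha)^{1/2}$. We fix $k$ large and use Young's inequality to obtain
\begin{equation}\label{eq:est}
U\le C\bigl(\psi(\alpha)+\varphi_\alpha+\varphi_\beta\bigr).
\end{equation}
Take $\alpha=\as$. Since $\eta(\beta)\le\eta(\as)\le C$, estimates \eqref{eq:up1} and \eqref{eq:d1}
give $\|Au_\beta\|\le Cs_*$. By \eqref{eq:star} and concavity, $U\le C(m+\varphi(s_*))$.

To bound $m$, let $\bar\alpha=\eps^2/\varphi(\eps)$. (Taking $x=0$ in \eqref{eq:vsc} shows that
$\varphi\not\equiv0$, so $\varphi(\eps)\ge c\eps$ for small $\eps$.) Write
$d(\bar\alpha)=t\varphi(\eps)$. By \eqref{eq:vsc} and \eqref{eq:d1},
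$t\varphi(\eps)\le\varphi(\sqrt t\,\eps)$, and concavity forces $t\le1$. For small $\delta$, we
have $2\eps^2/(q\Rd)\le\bar\alpha\le\am$. Hence $m\le C\varphi(\eps)\le C\varphi(s_*)$ by
\eqref{eq:up3}.

Finally, let $\varphi(t)=c_1t$. By \eqref{eq:basic} and \eqref{eq:vsc},
\[ \|Au_\alpha\|^2+\omega\alpha R(u_\alpha)\le\delta R(u_\alpha)+c_1\alpha\|Au_\alpha\|. \]
Thus $R(u_\alpha)\le C\alpha$ for $\alpha\ge2\delta/\omega$. Then \eqref{eq:sand} gives
$m\le C\delta$, and \eqref{eq:star} gives $\as+\psi(\as)\le C\delta$. By \eqref{eq:basic}, we also
have $\|Au_\gamma\|^2\le(\delta+\gamma)R(u_\gamma)$ for every $\gamma>0$. So \eqref{eq:est} at
$\as$ becomes $U\le C(\delta+\sqrt{\delta U})$, that is, $U\le C\delta$.
\end{proof}

\section{Examples}
We now verify the hypotheses in several cases. The symbol $\asymp$ denotes two-sided estimates
with positive constants.

\subsection{Hilbert norms}
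Let $X=Z$ be a Hilbert space, and let $A$ be compact. Denote by $\lambda_i$ the squared singular
values and by $w_i$ the coefficients of $y_\delta-y$ with respect to the singular vectors. Put
\[ P(a)=\sum_{\lambda_i\ge a}\frac{w_i^2}{\lambda_i},\qquad
   Q(a)=\sum_{\lambda_i\le a}\frac{\lambda_iw_i^2}{a^2}. \]
The condition $\MC_2$ of \cite{KR}, taken on the whole half-line, says that $P(a)\le C_2Q(a)$ for
all $a>0$.

\begin{proposition}
If $e=A^*(y_\delta-y)\ne0$, then $\MC$ and $\MC_2$ are equivalent, and each of the constants $L$
and $C_2$ can be bounded in terms of the other.
\end{proposition}
\begin{proof}
Let $z_a=(A^*A+aI)^{-1}e$ and $\alpha(a)=a\|z_a\|$. The optimality condition shows that
$z_a=x_{\alpha(a)}(e)$, and $\alpha(a)$ takes every value in $(0,\|e\|)$. Splitting the spectral
sums at $a$ gives, for $M\ge1$,
\[ \|z_a\|^2\ge\tfrac14P(a),\quad \|z_{a/M}\|^2\le P(a)+M^2Q(a),\quad
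   -\tfrac a2\tfrac{d}{da}\|z_a\|^2\ge\tfrac18Q(a). \]
Under $\MC_2$, we get $-a\frac d{da}\log\|z_a\|\ge1/(8+8C_2)$. Hence
$\|z_{La}\|\le\frac12\|z_a\|$ for some $L=L(C_2)$. As $\alpha(La)\le L\alpha(a)$, this gives
$\MC(L)$.

Conversely, $\MC(L)$ implies $\|z_{2La}\|\le\frac12\|z_a\|$. Indeed, if this failed, we would have
$\alpha(2La)>L\alpha(a)$, and $\MC(L)$ would give the very same inequality. With $M=4L^2$ we obtain
$4P(a)\le16\|z_a\|^2\le\|z_{a/M}\|^2\le P(a)+M^2Q(a)$.
\end{proof}

\subsection{Polynomial noise and white noise}
For a general norm, the condition can be checked without computing minimizers. Let
\[ G(r):=\sup\bigl\{2\scp{e,u}-\|Au\|^2 : R(u)\le r\bigr\}. \]
If $e=A^*w$ with $w$ in the closure of the range of $A$, then $\sup G-G(r)$ is the squared distance
from $w$ to $\{Au:R(u)\le r\}$. In this subsection, constants may depend on the direction of the
noise.

\begin{lemma}\label{lem:crit}
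Suppose that for large $r$, either $G(r)\asymp r^\mu$ with $0<\mu<1$, or
$\sup G-G(r)\asymp r^\mu$ with $\mu<0$. Then $e$ satisfies $\MC$.
\end{lemma}
\begin{proof}
The function $G$ is concave. For a sufficiently large fixed $M$ and all large $r$, we have
$G(Mr)-G(r)\ge cr^\mu$ and $G(r)-G(r/2)\le Cr^\mu$. Hence both one-sided derivatives of $G$ are
$\asymp r^{\mu-1}$. Since $\nu(\alpha)$ maximizes $G(r)-2\alpha r$, we obtain
$\nu(\alpha)\asymp\alpha^{-1/(1-\mu)}$ for small $\alpha$. This implies $\MC$.
\end{proof}

Let $W$ be Gaussian white noise on $Y$, that is, the centered Gaussian process with covariance
$\mathbb E\,W(y)W(y')=\scp{y,y'}$. For $T\subset Y$, let $N(T,t)$ be the least number of balls of
radius $t$ that cover $T$. We use three classical results \cite[Chapter~2]{GN}, namely the bounds of
Sudakov and Dudley and Gaussian concentration:
\begin{gather*}
c\,t\sqrt{\log N(T,t)}\le\mathbb E\sup_TW\le
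C\int_0^{\operatorname{diam}T}\sqrt{\log N(T,s)}\,ds,\\
\mathbb P\Bigl(\bigl|\sup_TW-\mathbb E\sup_TW\bigr|>s\Bigr)\le
2\exp\Bigl(-\frac{s^2}{2\sup_{y\in T}\|y\|^2}\Bigr).
\end{gather*}
Here the integral is assumed finite, in which case $W$ has a version that is continuous on $T$.

\begin{proposition}\label{prop:white}
Let $\mathcal K=\{Au:R(u)\le1\}$, and suppose that $\log N(\mathcal K,t)\asymp t^{-p}$ for small $t$,
where $0<p<2$. Almost surely, the functional $e_0:u\mapsto W(Au)$ belongs to $Z$ and satisfies
$\MC$, and the noise $e=\sigma e_0$ has $\eps\asymp\sigma^{2/(2+p)}$ as $\sigma\to0$.
\end{proposition}
\begin{proof}
The set $\mathcal K$ is compact, so $A$ is weak*-to-norm continuous on the unit ball. The continuous
version of $W$ on $\mathcal K$ is almost surely linear, as one checks on a countable dense set. Thus
$e_0$ is weak* continuous on the unit ball, and $e_0\in Z$ by the Krein--\v Smulian theorem.

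Let $\mathcal K_t=\{y\in\mathcal K:\|y\|\le t\}$ and $h(t)=\sup_{\mathcal K_t}W$. Dudley's bound
gives $\mathbb Eh(t)\le Ct^{1-p/2}$. For the reverse bound, fix a small $\theta>0$ and cover
$\mathcal K$ by $N(\mathcal K,t)$ balls of radius $t$. One of them meets $\mathcal K$ in a set $T$
with
\[ \log N(T,\theta t)\ge\log N(\mathcal K,\theta t)-\log N(\mathcal K,t)\ge t^{-p}. \]
For $y_0\in T$ we have $\frac12(T-y_0)\subset\mathcal K_t$, so Sudakov's bound gives
$\mathbb Eh(t)\ge ct^{1-p/2}$ for small $t$.

By concentration, $|h(t)-\mathbb Eh(t)|>\frac12\mathbb Eh(t)$ has probability at most
$2\exp(-ct^{-p})$. The Borel--Cantelli lemma along $t=2^{-j}$ and the monotonicity of $h$ show that
almost surely $h(t)\asymp t^{1-p/2}$ for small $t$. As $h$ is bounded, the function $G$ belonging to
$e_0$ satisfies
\[ G(r)=\sup_{t>0}\bigl(2rh(t)-r^2t^2\bigr)\asymp r^{2p/(2+p)}\qquad\text{for large }r. \]
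Lemma~\ref{lem:crit} applies, and $\eps^2=\sigma^2G(\Rd/\sigma)\asymp\sigma^{4/(2+p)}$.
\end{proof}

For the spectral Muckenhoupt condition and mildly ill-posed problems, an almost sure result of this
type is due to Kindermann, Pereverzyev, and Pilipenko \cite{KPP}.

\subsection{\boldmath $\ell^1$ regularization}
Let $X=\ell^1$ and $Z=c_0$. Flemming and Gerth \cite[Corollaries~10 and~11]{FG} proved that, for
every injective weak*-to-weak continuous $A$ and every $\omega\in(0,1)$, there are numbers
$\gamma_n>0$ such that \eqref{eq:vsc} holds with
\[ \varphi(t)=2\inf_n\Bigl(\sum_{k>n}|\xd_k|+\gamma_nt\Bigr). \]
For finitely supported $\xd$, this function is bounded by a linear one. Theorem~\ref{th:norm}
therefore gives the following result.

\begin{corollary}
Let $A:\ell^1\to Y$ be injective and weak*-to-weak continuous, and let the noise satisfy $\MC(L)$
with fixed $L$. For every $\xd\in\ell^1\setminus\{0\}$, both methods converge in $\ell^1$ as
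$\|e\|_\infty\to0$. If $\xd$ has finite support, then $\|\xads-\xd\|_1\le C\|e\|_\infty$ for
sufficiently small noise.
\end{corollary}

For noise in $Y$, we have $\|e\|_\infty\le\|A\|\,\|y_\delta-y\|$. This is the linear rate that is
obtained in \cite{FG} from a known noise level.

\subsection{TV regularization}
Let $X$ consist of the functions in $BV(\R^n)$ that vanish outside a fixed ball, with the norm
$R(u)=|Du|(\R^n)$. This is the dual of a separable space, and on bounded sets weak* convergence is
convergence in $L^1$. Suppose that
\begin{equation}\label{eq:smooth}
\|Au\|\asymp\|u\|_{H^{-a}(\R^n)}\quad\text{on } X,\qquad a\ge0,\qquad a>\tfrac n2-1.
\end{equation}
Examples are one-dimensional denoising ($n=1$, $a=0$) and the planar Radon transform ($n=2$,
$a=\frac12$; see \cite[Theorem~II.5.1]{Na}).

\begin{corollary}
Assume \eqref{eq:smooth}, and let the data be $A\xd+\sigma W$. Almost surely, both methods converge
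in $L^1$ as $\sigma\to0$ for every $\xd\in X\setminus\{0\}$. If $\xd$ satisfies the source condition
or \eqref{eq:reg}, then for small $\sigma$,
\[ \|\xads-\xd\|_{L^1}\le C\sigma^{2/(2+2a+n)}, \]
where $C$ depends on $\xd$ and on the realization of $W$.
\end{corollary}
\begin{proof}
On a ball, the entropy numbers of the embedding $B^1_{1,r}\to H^{-a}$ are $\asymp k^{-(1+a)/n}$ for
$1\le r\le\infty$, provided that $1+a>n/2$ \cite[Section~3.3]{ET}. We apply this on a smaller and on
a larger ball and use $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$. This gives
$\log N(\mathcal K,t)\asymp t^{-p}$ with $p=n/(1+a)<2$. In particular, $X$ embeds compactly into
$H^{-a}$, so $A$ is weak*-to-weak continuous. Convergence follows from
Proposition~\ref{prop:white} and Theorem~\ref{th:conv}.

For $u\in X$, mollification at scale $h\le1$ gives
$\|u\|_{L^1}\le ChR(u)+Ch^{-a}\|u\|_{H^{-a}}$. We apply this to $u_{\as}$ with $h=\eps^{1/(1+a)}$.
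By Theorems~\ref{th:conv} and~\ref{th:rate}, the error is at most $C\eps^{1/(1+a)}$, and
$\eps\asymp\sigma^{2/(2+p)}$.
\end{proof}

The exponent is the usual nonparametric one for smoothness of order one; compare \cite{AM}. For
planar tomography it equals $\frac25$.

\subsection{\boldmath Optimality of the factor $K$}
In \cite{KR}, the convex functionals are related to the strict metric, which compares values of the
penalty. One might therefore expect that $R(\xads)\to R(\xd)$. For general norms this is false.

\begin{proposition}\label{prop:sharp}
For every $0<t<q$, there are $X$, $A$, $\xd$ as in Theorem~\ref{th:conv} and a direction of the noise
in $Y$ satisfying $\MC$ such that, for both methods,
\[ \liminf_{\delta\to0}R(\xads)\ge K_t\,R(\xd),\qquad K_t:=\frac{1+t}{1-t}. \]
\end{proposition}
\begin{proof}
On $X=\R\times\ell^1$ let
\[ R(a,u)=\max\bigl\{|a|+t\|u\|_1,\ \|u^+\|_1-a,\ \|u^-\|_1+a\bigr\}, \]
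where $u^\pm$ are the positive and negative parts. This is an equivalent, weak* lower semicontinuous
norm and hence a dual norm. Take $Y=\R\times\ell^2$ and
\[ A(a,u)=\bigl(a,(4^{-i}u_i)_{i\ge0}\bigr),\qquad\xd=(1,0),\qquad
   y_\delta-y=\sigma\bigl(0,(2^{-i})_{i\ge0}\bigr), \]
so that $\Rd=1$. For $\sigma=1$, fitting the noise components up to the index $i$ takes a norm
$\asymp2^i$, and so does fitting half of the $i$th component alone. Thus
$\sup G-G(r)\asymp r^{-2}$, and $\MC$ holds by Lemma~\ref{lem:crit}.

Let $\xad=(a,u)$ with $\alpha<1$, and put $s=\|u\|_1$. Replacing $u$ by $u^+$ does not increase the
functional, so $u\ge0$. As $R$ is $1$-Lipschitz in $a$, we have $|a-1|\le\alpha$. Hence
$\eta(\alpha)=\max\{a+ts,s-a\}$. This expression has a kink at $(1-t)s=2a$, where it equals $K_ta$.
Optimality with respect to $u$ gives
\[ s=S(\tau):=\sum_{i\ge0}16^i(\sigma8^{-i}-\tau)_+,\qquad t\alpha\le\tau\le\alpha, \]
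with $\tau=t\alpha$ below the kink and $\tau=\alpha$ above it. We have
$S(\tau)\asymp\sigma^{4/3}\tau^{-1/3}$ for $\tau\le\sigma/2$. Moreover, $S$ is convex and
$S(8\tau)\le\frac12S(\tau)$, so that
\begin{equation}\label{eq:S}
S(\theta\tau)\ge\bigl(1+\tfrac{1-\theta}{14}\bigr)S(\tau)\qquad\text{for }0<\theta<1.
\end{equation}

For small $\sigma$, define $\tau_0\asymp\sigma^4$ by $(1-t)S(\tau_0)=2$. Fix $\theta<1$ with
$q_-:=t/\theta^2<q$, and let $\tau_0/\theta\le\alpha\le\theta\tau_0/t$. Below the kink we would have
$\tau\le\theta\tau_0$, and above it $\tau\ge\tau_0/\theta$. Since $a=1+O(\tau_0)$, both are excluded
by \eqref{eq:S}. Thus $\eta=K_t+O(\tau_0)$ on this interval, whose endpoints have the ratio $q_-$. By
\eqref{eq:sand} and \eqref{eq:star}, $\as+\psi(\as)\le C\tau_0$.

Suppose that $\eta(\as)$ has a limit smaller than $K_t$ along a sequence $\sigma\to0$, and fix
$q_+\in(q,1)$. By \eqref{eq:sand}, $\psi_{q_+}(\as)\to0$. So the minimizers for both $\as$ and
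$q_+\as$ eventually lie below the kink. But then \eqref{eq:S} gives
\[ \psi_{q_+}(\as)\ge t\bigl(S(tq_+\as)-S(t\as)\bigr)-2\as\ge c\,S(C\tau_0)-2\as, \]
which stays away from zero. This is a contradiction.
\end{proof}

\section{Conclusion}
For every convex penalty, the Bregman version of the simple-L functional lies between multiples of
the finite differences with ratios on either side of $\frac12$. For dual norms and injective
weak*-to-weak continuous operators, the role of the Muckenhoupt condition is taken by a doubling
property of the reconstruction from pure noise. It is sufficient for weak* convergence of both
methods as the noise level tends to zero, and it is necessary for the ratio method to be defined.

The Bregman version may overestimate the norm of the solution by any factor below $3$, but
asymptotically by no more than $3$. For the $\ell^1$-norm, the overestimation disappears in the
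limit. We have not decided whether the same is true for total variation. Noninjective operators
and discretized problems, which require a lower bound on $\alpha$, are not covered by our
convergence results.

\end{document}
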